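# On the Converse to the Gaussian Information Bottleneck Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Information Bottleneck [19] looks for a representation $T$ of a variable $X$ which keeps as much information as possible about another variable $Y$. The tradeoff is described by the information curve

$$R(I_x)=\sup_{p(t|x):\;T\to X\to Y,\;I(T;X)\le I_x} I(T;Y). \tag{1}$$

We call $p(t|x)$ an encoder, and say that it is *optimal at the rate* $I_x\in(0,\infty)$ if $I(T;X)=I_x$ and $I(T;Y)=R(I_x)$. Globerson and Tishby [9] proved that for jointly Gaussian $X,Y$, a Gaussian $p(t|x)$ is optimal at every rate. Hence $R$ is the curve $R^G$ computed in [5].

Here we ask the converse question. Suppose nothing is known about $X$ and $Y$, except that a Gaussian $p(t|x)$ is optimal at one rate. How Gaussian must they be?

By a *Gaussian encoder* we mean one of the form

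$$p(t|x)=\mathcal N(\mu(x),\Sigma(x)),\qquad \Sigma(x)\succeq\sigma^2\,\mathrm{Id},\qquad E\log\det\Sigma(X)<\infty, \tag{2}$$

in any finite dimension, with $\sigma>0$ and measurable $\mu,\Sigma$. Apart from the two conditions on $\Sigma$, this is the family used in the variational bottleneck [2]. The encoder is *additive* if $\Sigma$ is constant, as in [12], and *linear* if in addition $\mu$ is linear, as in [9]. The *rank* of an additive encoder is the dimension of the smallest affine space which contains $\mu(X)$ almost surely.

Some exception has to be allowed. If $Y$ is a randomly erased copy of $X$, then every encoder is optimal, and their information values lie on a straight line. We measure how far the curve is from straight by

$$\Delta(I_x,\delta)=R(I_x)-\tfrac12\big(R(I_x-\delta)+R(I_x+\delta)\big). \tag{3}$$

Our main result is that straightness to infinite order is the only exception.

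**Theorem 1** *Let $X,Y$ be arbitrary, and let a Gaussian encoder be optimal at $I_x$. Then either the marginal distribution of $T$ is Gaussian, or there is $c>0$ such that*

$$\Delta(I_x,\delta)\le e^{-c\log^2\delta}\quad\text{for all small }\delta>0. \tag{4}$$

Thus at a rate where $R''<0$, an encoder which adds Gaussian noise to $\mu(X)$ can be optimal only if $\mu(X)$ is exactly Gaussian. For every source, the slopes at which Equation 4 holds form a set of Hausdorff dimension zero.

One might expect the second alternative to force a linear piece of the curve. It does not, and Equation 4 is sharp up to the value of $c$.

**Theorem 2** *There are real variables $X,Y$ with a smooth positive joint density and a non-Gaussian $X$, such that a linear encoder is optimal at some rate $I_x$, and $\Delta(I_x,\delta)\ge e^{-5\log^2\delta}$ for all small $\delta>0$.*

To draw conclusions about $Y$, we show that an optimal additive encoder of rank $k$ forces $-R''\le\frac2kR'(1-R')$, and we study the case of equality. This turns the theorem of [9] into a characterization of Gaussian pairs, up to sufficient statistics. The curve $R^G$ and its segments are recalled in Section 3.

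**Theorem 3** *For arbitrary $X,Y$ and $n\ge1$ the following are equivalent.*

*(a) There are a function $U$ of $X$ and a function $V$ of $Y$, both with values in $\mathbb R^n$, which are jointly Gaussian, have $n$ canonical correlations in $(0,1)$, and satisfy $I(U;V)=I(X;Y)$.*

*(b) $R=R^G$ for some eigenvalues $\lambda_1,\dots,\lambda_n\in(0,1)$, and an additive encoder of rank at least $n$ is optimal at one rate inside the last segment of $R^G$.*

The condition on the rank is needed, since a scalar $X$ can have exactly the curve of a two dimensional Gaussian pair (Section 3).

The earlier optimality results that we know of go in the forward direction. Besides [9] and its scalar predecessor [4], the closest is that of Stiles and Wornell [18], which builds on [13]. They show that linear encoders remain optimal when $X$ is Gaussian and $Y$ is the labeled output of a randomly chosen Gaussian channel. So joint Gaussianity cannot be the conclusion of Theorem 1. For general sources, [14] bounds the curve from below by making the variables Gaussian, and [8] motivates Gaussian representations through a maximum entropy relaxation. Neither shows that optimality forces Gaussianity. A converse of a similar spirit for linear estimators appears in [1].

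Two ideas in the proof of Theorem 1 have precedents. Reweighting the values of an auxiliary variable is the perturbation method of [10], and analytic continuation was used to constrain optimal distributions in [16, 17]. Here we reweight by a rapid oscillation, which the Gaussian noise almost hides from $X$, and we bound its effect on the rate from below using a complex zero of $p(t)$.

Sections 2 to 4 set up notation, recall $R^G$, and normalize the encoder. Sections 5 to 7 prove the three theorems, using lemmas whose proofs are collected in Section 8.

## 2 Notations and basic properties

All variables take values in standard Borel spaces, and logarithms are natural. The function $R$ is nondecreasing, concave by time sharing, and satisfies $0\le R(I)\le I$. It is therefore 1-Lipschitz. Finite quantizations of $X$ show that $R(\infty)=I(X;Y)$. By concavity, $\Delta(I,\delta)$ is nonnegative and nondecreasing in $\delta\in[0,I]$.

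**Notation 1** *The curvature at $I>0$ is $\kappa(I)=\limsup_{\delta\downarrow0}2\Delta(I,\delta)/\delta^2$. It equals $-R''(I)$ when this derivative exists.*

**Notation 2** *A rate $I>0$ is flat if $\Delta(I,\delta)=O(\delta^N)$ for every $N$. In particular, Equation 4 implies that $I_x$ is flat.*

**Notation 3** *We write $\hat f(\omega)=\int e^{-i\omega\cdot t}f(t)\,dt$, $h$ for differential entropy, and $\varphi$ for the standard normal density. The variables $Z,Z'$ are standard normal and independent of everything else. The constant $C$ may change from line to line.*

Flat rates account for very few slopes.

**Lemma 1** *$R$ is differentiable at every flat rate, and the set of its slopes at flat rates has Hausdorff dimension zero. If all rates in an open interval are flat, $R$ is affine there.*

**Proof:**
Comparing one sided derivatives with the chords over $[I-2\delta,I-\delta]$ and $[I+\delta,I+2\delta]$ gives

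$$R'_-(I-\delta)-R'_+(I+\delta)\le 2\Delta(I,2\delta)/\delta .$$

So at a flat $I$ the derivative exists, and for each $N$ we have $|R'_\pm(J)-R'(I)|\le|J-I|^N$ for all $J$ near $I$. The flat rates are thus a countable union of sets on which $R'$ is Hölder with exponent $N$, and their image has dimension at most $1/N$. On an interval of flat rates the same bound gives $R''=0$. □

We will also need a continuity property of $q\log q$.

**Lemma 2** *Let $q,q'$ be densities on $\mathbb R^k$, bounded by $B$, with $\int(1+|t|^2)(q+q')\le Q$. Then*

$$\|q\log q-q'\log q'\|_1\le C(k,B)\sqrt{Q\,\|q-q'\|_1}.$$

**Proof:**
Put $\alpha=(k+1)/(k+2)$. For $0\le b\le a\le B$, the Cauchy–Schwarz inequality gives

$$|a\log a-b\log b|^2\le(a-b)\int_0^a(1+\log u)^2du\le C(a-b)a^\alpha .$$

Hölder's inequality gives $\int(q+q')^\alpha\le Q^\alpha\big(\int(1+|t|^2)^{-k-1}\big)^{1-\alpha}\le CQ$. A second use of Cauchy–Schwarz completes the proof. □

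## 3 The structure of $R^G(I_x)$

Consider a Gaussian pair for which the eigenvalues of $\Sigma_{x|y}\Sigma_x^{-1}$ are $0<\lambda_1\le\dots\le\lambda_n<1$. Its canonical correlations are $\sqrt{1-\lambda_i}$. Let $\hat n=\hat n(I_x)$ be the largest $j\le n$ with

$$\hat c(j)\equiv\frac12\sum_{i<j}\log\frac{\lambda_j(1-\lambda_i)}{\lambda_i(1-\lambda_j)}\le I_x .$$

By [5, 9], the information curve of the pair is

$$R^G(I_x)=-\frac{\hat n}{2}\log\left(\prod_{i=1}^{\hat n}\lambda_i^{1/\hat n}+e^{-2I_x/\hat n}\prod_{i=1}^{\hat n}(1-\lambda_i)^{1/\hat n}\right). \tag{5}$$

Inside the last segment, that is for $I_x>\hat c(n)$, it is attained by a linear encoder of rank $n$. Differentiating Equation 5 there, we find that the slope $s$ lies in $(0,1)$, and that

$$\kappa(I_x)=\frac2n\,s(1-s),\qquad R^G(\infty)=R^G(I_x)-\frac n2\log(1-s). \tag{6}$$

The curve alone does not identify a Gaussian pair. Let $X\sim\mathcal N(0,1)$, let $H$ be an independent standard Cauchy variable, and let $Y=(H,\,HX+Z')$. For each value of $H$, the scalar case of Equation 5 bounds the information that $T$ keeps about $HX+Z'$, and the same linear encoder attains all these bounds. Since $\frac12E\log(1+a^2H^2)=\log(1+a)$ for $a\ge0$,

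$$R(I_x)=\frac12E\log\frac{1+H^2}{1+H^2e^{-2I_x}}=\log\frac{2}{1+e^{-I_x}} .$$

This is Equation 5 with $n=2$ and $\lambda_1=\lambda_2=\frac12$. It is attained at every rate by a linear encoder of rank one.

Yet statement (a) of Theorem 3 fails for this pair. It would make $p(x,y)/(p(x)p(y))$ equal to the corresponding ratio for $U,V$, whose mean under the joint distribution is $\prod_i\lambda_i^{-1}<\infty$. Here that mean is $E(1+H^2)=\infty$.

## 4 Canonical representation

Invertible affine maps of $T$ do not change the information values. We therefore scale a Gaussian encoder so that $\Sigma(x)\succeq\mathrm{Id}$, and write

$$T=W+Z,\qquad W=\mu(X)+(\Sigma(X)-\mathrm{Id})^{1/2}Z' .$$

For an additive encoder we whiten the noise and discard the coordinates which carry only noise. This gives $T=U+Z$, where $U=\mu(X)\in\mathbb R^k$ and $k$ is the rank. Dividing characteristic functions shows that $T$ is then Gaussian if and only if $U$ is.

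**Notation 4** *A smoothed density is the density $p$ of $W+Z$, for some random vector $W$ in $\mathbb R^k$.*

In the canonical representation, $p(t)$ and all the $p(t|y)$ are smoothed densities. Their properties are given in the next lemma, proved in Section 8.1.

**Lemma 3** *A smoothed density satisfies $0<p\le1$ and $|\hat p(\omega)|\le e^{-|\omega|^2/2}$, and extends to an entire function on $\mathbb C^k$. If this function has no zeros, $p$ is Gaussian.*

## 5 Proof of Theorem 1

We show that $T$ is very nearly a time sharing of two encoders with different rates. Such an encoder can lie on a concave curve only where the curve is very nearly straight. Denote

$$d(t)=D\big(p(x|t)\,\|\,p(x)\big),$$

so that $Ed(T)=I(T;X)$. The following lemma, proved in Section 8.2, holds for any encoder.

**Lemma 4** *Let $I=I(T;X)<\infty$. Let $g$ be a real function with $|g|\le1$ and $|E[g(T)|X]|\le\theta\le\frac12$. Put $\eta=|E[g(T)d(T)]|\le I$. Then*

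$$\Delta(I,\eta)\le R(I)-I(T;Y)+14\,\theta\,(1+I).$$

For $g(t)=\cos(\omega\cdot t+\phi)$ and a canonical Gaussian encoder, we may take $\theta=e^{-|\omega|^2/2}$. We need $\eta$ to be much larger than this. That is supplied by the next lemma, proved in Section 8.3.

**Lemma 5** *Let $p$ be a smoothed density which is not Gaussian, and suppose $F=p\log p$ is integrable. Then there is $a>0$ such that for every large $L$, some $\omega$ with $|\omega|\ge L$ satisfies $|\hat F(\omega)|\ge e^{-aL}$.*

Let $T$ be a canonical Gaussian encoder of finite rate $I_x$, whose density $p$ is not Gaussian. By Bayes' rule

$$p(t)d(t)=F_0(t)-F(t),\qquad F_0(t)=E\big[p(t|X)\log p(t|X)\big]. \tag{7}$$

We have $F_0\le0$ and $\int F_0=-h(T|X)$, which is finite by Equation 2. Since $pd$ is integrable, so is $F$.

For a single density $q=\mathcal N(\mu,\Sigma)$, direct calculation gives

$$\widehat{q\log q}\,(\omega)=\Big(\tfrac12\omega^T\Sigma\omega-h(q)\Big)\,e^{-i\omega\cdot\mu-\frac12\omega^T\Sigma\omega}.$$

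Using $\Sigma(x)\succeq\mathrm{Id}$ and $ue^{-u}\le e^{-u/2}$, and averaging over $X$, we obtain

$$|\hat F_0(\omega)|\le\big(1+h(T|X)\big)e^{-|\omega|^2/4}. \tag{8}$$

Take $L$ large and $\omega$ as in Lemma 5. By Equations 7 and 8,

$$\big|E[e^{-i\omega\cdot T}d(T)]\big|\ge e^{-aL}-Ce^{-L^2/4}\ge e^{-2aL}. \tag{9}$$

For a suitable phase $\phi$, the function $g(t)=\cos(\omega\cdot t+\phi)$ thus has $\eta\ge e^{-2aL}$, and we may take $\theta=e^{-L^2/2}$. Lemma 4 and the monotonicity of $\Delta$ give, for every large $L$,

$$\Delta(I_x,e^{-2aL})\le R(I_x)-I(T;Y)+14(1+I_x)e^{-L^2/2}. \tag{10}$$

If $T$ is optimal, only the last term remains. Setting $\delta=e^{-2aL}$ gives Equation 4 for any $c<1/(8a^2)$. This proves Theorem 1. □

We draw three consequences. The first concerns the encoders of [9], and is immediate from Theorem 1 and Lemma 1.

**Corollary 1** *Let $X$ be a random vector, and suppose linear encoders are optimal at all rates in an open interval. Then $R$ is affine on this interval, or some nonconstant linear function of $X$ is Gaussian.*

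The second concerns the Lagrangian form of the problem.

**Corollary 2** *For every $X,Y$ there is a set $\mathcal E$ of Hausdorff dimension zero such that the following holds for all positive $\beta\notin\mathcal E$. If a Gaussian encoder of positive rate minimizes $I(T;X)-\beta I(T;Y)$ among all encoders of finite rate, then $T$ is Gaussian. If $Y$ takes finitely many values, no such minimizer exists.*

**Proof:**
A minimizer is optimal, and $R$ has a supporting line of slope $1/\beta$ at its rate. Let $\mathcal E$ consist of the reciprocals of the positive slopes at flat rates. The first claim follows from Theorem 1 and Lemma 1.

Now let $Y$ be finite and let $T$ be such a minimizer. For almost every $x$ it satisfies the self consistent equation of [19],

$$\log p(t|x)=(1-\beta)\log p(t)+\beta\sum_yp(y|x)\log p(t|y)+\mathrm{const}(x). \tag{11}$$

Indeed, the Lagrangian of any encoder $q(t|x)$ is at most

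$$E\,D\big(q(t|X)\,\|\,p(t)\big)-\beta E_q\log p(Y|T)-\beta H(Y),$$

with equality at $q(t|x)=p(t|x)$. So $p(t|x)$ minimizes this bound, and the Gibbs variational principle gives Equation 11. By continuity it holds for all $t$.

Since $p(t)$ is Gaussian, $\sum_yp(y|x)\log p(t|y)$ is a quadratic polynomial in $t$. Restrict it to a line $t_0+\zeta v$ with real $t_0,v$, differentiate, and continue to complex $\zeta$. A zero of some $p(\cdot|y)$ with $p(y|x)>0$ would give a pole with positive residue, which is impossible. These lines cover $\mathbb C^k$, so by Lemma 3 every $p(t|y)$ is Gaussian.

Distinct Gaussian densities are linearly independent [20], so all the $p(t|y)$ equal their Gaussian mixture $p(t)$. Then $I(T;Y)=0$, and a constant encoder does strictly better than $T$. This is a contradiction. □

Finally, the optimum need not be attained.

**Corollary 3** *Let $T_j$ be canonical Gaussian encoders in a fixed $\mathbb R^k$, with $\sup_jE|T_j|^2<\infty$. Suppose $I(T_j;X)\to I_x>0$ and $I(T_j;Y)\to R(I_x)$, where $I_x$ is not flat. Then every limit point of $T_j$ in distribution is Gaussian.*

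**Proof:**
Write $T_j=W_j+Z$, and pass to a subsequence along which $W_j$ converges in distribution. The densities $p_j$ converge to a smoothed density $p$, pointwise and hence in $L^1$. By Lemma 2, $p_j\log p_j\to p\log p$ in $L^1$. Also $h(T_j|X)\le h(T_j)\le C$.

Suppose $p$ is not Gaussian, and take $a,\omega$ from Lemma 5 applied to $p$. For each large $L$, the lower bound $e^{-2aL}$ of Equation 9, and hence Equation 10, holds for $T_j$ when $j$ is large. Letting $j\to\infty$ shows that $I_x$ is flat, a contradiction. □

## 6 Proof of Theorem 2

We let $X$ be the sum of two samples from an exponential family, and $Y$ one of the samples. Define

$$w(y)=2+\cos y,\qquad m(t)=2+e^{-1/2}\cos t,\qquad q_t(y)=\frac{w(y)\varphi(y-t)}{m(t)} .$$

Each $q_t$ is a density. Let $T$ have density proportional to $m(t)^2\varphi(t)$. Given $T=t$, draw $Y_1,Y_2$ independently from $q_t$, and set

$$X=Y_1+Y_2,\qquad Y=Y_1 .$$

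The joint density of $T,Y_1,Y_2$ is proportional to

$$w(y_1)w(y_2)\,\varphi(t)\varphi(y_1-t)\varphi(y_2-t). \tag{12}$$

Hence $T$ given $(Y_1,Y_2)$ is $\mathcal N(X/3,\,1/3)$. So $T$ is a linear encoder of $X$, with a rate $I_x\in(0,\infty)$. Since $T$ is not Gaussian, neither is $X$.

Let $S$ be any encoder of finite rate, generated from $X$ alone. The chain rule and the symmetry between $Y_1$ and $Y_2$ give

$$I(S;X)=I(S;Y_1,Y_2)=2I(S;Y)-I(Y_1;Y_2)+I(Y_1;Y_2|S).$$

For $S=T$ the last term vanishes. Subtracting the two identities,

$$I(S;Y)=I(T;Y)+\tfrac12\big(I(S;X)-I_x\big)-\tfrac12I(Y_1;Y_2|S). \tag{13}$$

Thus $T$ is optimal, and

$$\Gamma(\delta)\equiv R(I_x)+\delta/2-R(I_x+\delta)\ge0$$

for $\delta$ of either sign. To bound $\Gamma$ from below we use the following lemma, proved in Section 8.4.

**Lemma 6** *If $I(Y_1;Y_2|S)\le\epsilon$ with $0<\epsilon<1$, then*

$$|I(S;Y)-I(T;Y)|\le C\,e^{-\frac12\sqrt{\log(1/\epsilon)}},$$

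*where $C$ is an absolute constant.*

For small $\delta\ne0$ put $\epsilon=2e^{-5\log^2|\delta|}$, and suppose $\Gamma(\delta)<\epsilon/2$. Then some $S$ with $I(S;X)\le I_x+\delta$ satisfies

$$\delta/2-\epsilon/2<I(S;Y)-I(T;Y)\le\delta/2 .$$

Equation 13 gives $I(Y_1;Y_2|S)\le\epsilon$, and so by Lemma 6

$$|\delta|/2\le\epsilon/2+Ce^{-\frac12\sqrt{\log(1/\epsilon)}}=O\big(|\delta|^{\sqrt5/2}\big).$$

This is false for small $|\delta|$, since $\sqrt5/2>1$. Therefore, for small $\delta>0$,

$$\Delta(I_x,\delta)=\tfrac12\big(\Gamma(\delta)+\Gamma(-\delta)\big)\ge e^{-5\log^2\delta}. \qquad\square$$

## 7 Proof of Theorem 3

We deduce the theorem from a local statement. It says that at a given slope and rank, no curve bends more than the Gaussian one.

**Theorem 4** *Let an additive encoder $T=U+Z$ of rank $k$ be optimal at $I_x$. Then $s=R'(I_x)$ exists, and*

$$\kappa(I_x)\le\frac2k\,s(1-s). \tag{14}$$

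*If equality holds and $0<s<1$, then $U$ and $V=E[U|Y]$ are jointly Gaussian with $k$ canonical correlations in $(0,1)$, and*

$$I(U;V)=I(U;Y)=R(I_x)-\frac k2\log(1-s). \tag{15}$$

**Proof:**
If $U$ is not Gaussian, $I_x$ is flat by Theorem 1. Then $s$ exists by Lemma 1 and $\kappa(I_x)=0$, so there is nothing more to prove.

Assume then that $U$ is Gaussian. Its covariance $\Sigma_u$ is nonsingular. Put

$$M=\mathrm{Cov}(U|T)=(\Sigma_u^{-1}+\mathrm{Id})^{-1},\qquad T_\gamma=U+(\mathrm{Id}+\gamma M^{-1})^{-1/2}Z$$

for small $|\gamma|$. Then $\mathrm{Cov}(U|T_\gamma)=M/(1+\gamma)$, so $T_\gamma$ has rate $I_x+\frac k2\log(1+\gamma)$. The next lemma is proved in Section 8.5.

**Lemma 7** *Let $J(\gamma)=I(T_\gamma;U|Y)$ and $K=M^{-1/2}\,\mathrm{Cov}(U|T,Y)\,M^{-1/2}$. Then $J$ is twice differentiable near $0$, with $J'(0)=\frac12E\,\mathrm{tr}K$ and $J''(0)=-\frac12E\,\mathrm{tr}K^2$.*

We have $I(T_\gamma;Y)=I(T_\gamma;U)-J(\gamma)$. So the member of this family with rate $I_x+\delta$ keeps the information

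$$r(\delta)=I_x+\delta-J(e^{2\delta/k}-1)$$

about $Y$. Now $r(\delta)\le R(I_x+\delta)$, with equality at $\delta=0$. Since $R$ is concave, it is differentiable at $I_x$, and

$$s=r'(0)=1-\frac1kE\,\mathrm{tr}K .$$

Comparing second differences gives

$$\kappa(I_x)\le-r''(0)=\frac{2}{k^2}E\,\mathrm{tr}(K-K^2)=\frac2k\,s(1-s)-\frac2{k^2}E\,\mathrm{tr}\big[(K-(1-s)\mathrm{Id})^2\big].$$

This proves Equation 14. The same trace inequality underlies the concavity of entropy power [7].

If equality holds, then $\mathrm{Cov}(U|T,Y)=(1-s)M$ almost surely. Differentiating $p(t|y)=E[\varphi(t-U)|Y=y]$ twice gives, for almost every $y$,

$$\nabla_t^2\log p(t|y)=\mathrm{Cov}(U|t,y)-\mathrm{Id}=(1-s)M-\mathrm{Id}.$$

So $p(t|y)$ is Gaussian, and hence so is $p(u|y)$. Its covariance $\Sigma_{u|y}$ does not depend on $y$, and satisfies

$$\Sigma_{u|y}^{-1}=\frac{M^{-1}}{1-s}-\mathrm{Id}=\Sigma_u^{-1}+\frac{s}{1-s}M^{-1}.$$

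Thus $U-V\sim\mathcal N(0,\Sigma_{u|y})$ is independent of $Y$, and dividing characteristic functions shows that $V$ is Gaussian. Since $0\prec\Sigma_{u|y}\prec\Sigma_u$, all $k$ canonical correlations lie in $(0,1)$. Finally

$$I(U;V)=I(U;Y)=I(T;Y)+h(U|T)-h(U|T,Y)=R(I_x)-\frac k2\log(1-s). \qquad\square$$

We now prove Theorem 3. Assume (b), with an encoder of rank $k\ge n$. Equations 6 and 14 force $k=n$ and equality in Equation 14. By Equations 15 and 6, $I(U;V)=R(\infty)=I(X;Y)$, which gives (a).

Assume (a). Since $I(U;V)=I(X;Y)<\infty$, both $X\to U\to Y$ and $X\to V\to Y$ are Markov chains. Every encoder of $X$ therefore satisfies $T\to U\to V$, $I(T;Y)=I(T;V)$ and $I(T;U)\le I(T;X)$. Conversely, every encoder of $U$ is an encoder of $X$ with the same rate. So the two pairs have the same curve (see [3] for a general treatment of the reduction from $X$ to $U$). Statement (b) now follows from the results of [5, 9] quoted in Section 3. □

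## 8 Proof of Lemmas

### 8.1 Proof of Lemma 3

The first two bounds follow from $p(t)=E\varphi(t-W)$. The same formula defines an entire function with $|p(z)|\le e^{|\mathrm{Im}\,z|^2/2}$.

If it has no zeros, then $p=e^f$ with $f$ entire, real on $\mathbb R^k$, and $\mathrm{Re}\,f(z)\le|z|^2/2$. The Borel–Carathéodory inequality, applied on each complex line through the origin, shows that $f$ is a polynomial of degree at most two. Since $p$ is integrable, it is Gaussian. □

### 8.2 Proof of Lemma 4

For $b=\pm1$ define an encoder $T_b$ by

$$p_b(dt|x)=\big(1+bg(t)\big)\,r(x)\,p(dt|x),\qquad r(x)=\frac1{1+bE[g(T)|X=x]} .$$

Let $A$ stand for $X$ or $Y$. Let $\imath_A$ be the information density of the original pair $(T,A)$, so that $E\imath_A=I(T;A)\le I$. The mean of its negative part is at most $1/e$, and hence $E|\imath_A|\le I+1$.

Put $r_1=E[r(X)|T,A]$ and $r_2=E[r(X)|T]$. Relative to the original distributions, $(T_b,A)$ has density $(1+bg)r_1$ and $T_b$ has density $(1+bg)r_2$. The distribution of $A$ is unchanged. Therefore

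$$I(T_b;A)=E\Big[(1+bg(T))\,r_1\Big(\imath_A+\log\frac{r_1}{r_2}\Big)\Big].$$

Both $r_1$ and $r_2$ lie between $1/(1+\theta)$ and $1/(1-\theta)$. So $|r_1-1|\le2\theta$ and $|\log(r_1/r_2)|\le3\theta$, which gives

$$\big|I(T_b;A)-I(T;A)-bE[g(T)\imath_A]\big|\le4\theta(I+1)+3\theta\le7\theta(I+1). \tag{16}$$

For $A=X$ we have $E[g(T)\imath_X]=E[g(T)d(T)]$. The two rates $I(T_b;X)$ are thus within $7\theta(I+1)$ of $I-\eta$ and $I+\eta$. For $A=Y$ we average Equation 16 over $b$, which cancels the term $bE[g(T)\imath_Y]$. Since $R$ is 1-Lipschitz,

$$I(T;Y)\le\frac12\sum_bR\big(I(T_b;X)\big)+7\theta(I+1)\le\frac{R(I-\eta)+R(I+\eta)}2+14\theta(I+1). \qquad\square$$

### 8.3 Proof of Lemma 5

The function $p\log p$ branches at a zero of $p$, so it cannot be approximated too well by its low frequency part, which is entire. We make this quantitative through a differential equation.

By Lemma 3, $p$ has a complex zero. We write it as $t_0+i\ell v$, with $t_0\in\mathbb R^k$, $\ell>0$ and $v$ a real unit vector. Let $\partial$ be the derivative in the direction $v$, and define

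$$\mathcal Df=p\,\partial f-f\,\partial p=\partial(pf)-2f\,\partial p .$$

On $\mathbb R^k$ we have $\mathcal DF=p\,\partial p$. For $L\ge1$ put

$$\rho(L)=\sup_{|\omega|\ge L}|\hat F(\omega)|,\qquad F_L(z)=\frac1{(2\pi)^k}\int_{|\omega|\le L}e^{i\omega\cdot z}\hat F(\omega)\,d\omega,\qquad \Psi_L=\mathcal DF_L-p\,\partial p .$$

The functions $F_L$ and $\Psi_L$ are entire, and $\Psi_L=\mathcal D(F_L-F)$ on $\mathbb R^k$.

We first bound $\Psi_L$ from above. The functions $F,F_L,p,\partial p$ are all in $L^2$. For $f\in L^2$, the Fourier transform of the distribution $\mathcal Df$ is the function

$$\widehat{\mathcal Df}(\xi)=\frac{i}{(2\pi)^k}\int v\cdot(2\omega-\xi)\,\hat p(\xi-\omega)\,\hat f(\omega)\,d\omega . \tag{17}$$

Take $f=F_L-F$, and use $|2\omega-\xi|\le|\xi|+2|\xi-\omega|$ and the bound on $\hat p$. This gives, for all $\xi$,

$$|\hat\Psi_L(\xi)|\le C(1+|\xi|)\,\rho(L). \tag{18}$$

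For $|\xi|\ge2L$ we take $f=F_L$ instead. In Equation 17 we then have $|\xi-\omega|\ge|\xi|/2$ and $|\hat f|\le\|F\|_1$. Also, the transform of $p\,\partial p=\frac12\partial(p^2)$ is at most $C|\xi|e^{-|\xi|^2/4}$. Hence

$$|\hat\Psi_L(\xi)|\le C|\xi|^{k+1}e^{-|\xi|^2/8}\qquad\text{for }|\xi|\ge2L. \tag{19}$$

The constants in Equations 18 and 19 do not depend on $L$. By Equation 19, the Fourier inversion integral for $\Psi_L$ is entire, so it represents $\Psi_L$ on all of $\mathbb C^k$. Splitting it at $|\xi|=2L$, we obtain as $L\to\infty$

$$\sup_{|\mathrm{Im}\,z|\le2\ell}|\Psi_L(z)|\le CL^{k+1}e^{4\ell L}\rho(L)+o(1). \tag{20}$$

Next we bound $\Psi_L$ from below. Restrict all functions to the complex line $t_0+\zeta v$. On this line $p$ vanishes at $\zeta=i\ell$, but is not identically zero. Fix a circle around $i\ell$, of radius less than $\ell$, which passes through no zero. Along it

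$$\frac{d}{d\zeta}\Big(\frac{F_L}{p}\Big)=\frac{\Psi_L}{p^2}+\frac{\partial p}{p}.$$

The left side integrates to zero around the circle. By the argument principle

$$\Big|\oint\frac{\Psi_L}{p^2}\,d\zeta\Big|=\Big|\oint\frac{\partial p}{p}\,d\zeta\Big|\ge2\pi .$$

So the left side of Equation 20 is at least a positive constant independent of $L$. It follows that $\rho(L)>e^{-aL}$ for all large $L$, with $a=4\ell+1$. □

### 8.4 Proof of Lemma 6

We first show that the distribution of $Y$ given $S$ is close to some $q_\tau$. We then compare the distribution of $\tau$ with that of $T$.

Fix a value of $S$. Let $\nu$ be the conditional density of $(Y_1,Y_2)$, and $\nu_1$ its common marginal. Put

$$\eta=\|\nu-\nu_1\otimes\nu_1\|_1\le2,\qquad Q=\int(1+y^2)\nu_1(y)\,dy .$$

On averaging over $S$ we have $EQ=1+EY^2<\infty$, and $E\eta\le\sqrt{2\epsilon}$ by Pinsker's inequality.

Since $1\le w\le3$, there is $c\in[1,9]$ for which $\tilde\nu=c\,\nu/(w\otimes w)$ is a density. Conditioning on $S$ multiplies the density of $(Y_1,Y_2)$ by a function of $y_1+y_2$. So by Equation 12, under $\tilde\nu$ the difference $Y_1-Y_2$ is $\mathcal N(0,2)$ and independent of $Y_1+Y_2$. In particular the marginal $\tilde\nu_1$ is bounded by $1$, and $\nu_1\le9$.

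Put $\alpha=\sqrt c\,\nu_1/w$ and $\tau=\int y\alpha\big/\int\alpha$. Then

$$\|\tilde\nu-\alpha\otimes\alpha\|_1\le9\eta,\qquad\tau^2\le3Q .$$

Let $f$ be bounded and Lipschitz. Gaussian integration by parts in $Y_1-Y_2$ gives $E_{\tilde\nu}[(Y_1-Y_2)f(Y_1)]=E_{\tilde\nu}f'(Y_1)$. Also, $(y_2-\tau)f(y_1)$ integrates to zero against $\alpha\otimes\alpha$. Therefore

$$\begin{aligned}\big|E_{\tilde\nu}[(Y_1-\tau)f(Y_1)-f'(Y_1)]\big|&=\big|E_{\tilde\nu}[(Y_2-\tau)f(Y_1)]\big|\\&\le\|f\|_\infty\int|y_2-\tau|\,|\tilde\nu-\alpha\otimes\alpha|\le C\|f\|_\infty\sqrt{\eta Q},\end{aligned}$$

where the last step is Cauchy–Schwarz.

For a Borel set $B$, Stein's equation

$$f'(y)-(y-\tau)f(y)=1_B(y)-\int_B\varphi(u-\tau)\,du$$

has a solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$ [6, Lemma 2.4]. It follows that $\|\tilde\nu_1-\varphi(\cdot-\tau)\|_1\le C\sqrt{\eta Q}$.

The marginal $\tilde\nu_1$ is within $9\eta$ of a multiple of $\nu_1/w$. Multiplying by $w/m(\tau)\le3$, we see that $q_\tau$ is within $C\sqrt{\eta Q}$ of a multiple of $\nu_1$. Both are densities, so the multiple is equally close to one. Hence $\|\nu_1-q_\tau\|_1\le C\sqrt{\eta Q}$. We now average over $S$, using Cauchy–Schwarz and Lemma 2, and obtain

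$$E\|\nu_1-q_\tau\|_1\le C\epsilon^{1/4},\qquad|h(Y|S)-Eh(q_\tau)|\le C\epsilon^{1/8}. \tag{21}$$

It remains to compare $Eh(q_\tau)$ with $Eh(q_T)=h(Y|T)$. Both $E\nu_1$ and $Eq_T$ equal the density of $Y$, so $\|Eq_\tau-Eq_T\|_1\le C\epsilon^{1/4}$. For integer $j$ we have

$$\int\frac{e^{ijy}}{w(y)}\,q_t(y)\,dy=e^{-j^2/2}\,\frac{e^{ijt}}{m(t)},$$

and so

$$b_j\equiv E\frac{e^{ij\tau}}{m(\tau)}-E\frac{e^{ijT}}{m(T)}\qquad\text{satisfies}\qquad|b_j|\le\min\big(2,\;C\epsilon^{1/4}e^{j^2/2}\big).$$

The function

$$m(t)h(q_t)=m(t)\log m(t)-\int w(t+z)\varphi(z)\big(\log w(t+z)+\log\varphi(z)\big)\,dz$$

has period $2\pi$. It is analytic in a neighborhood of the strip $|\mathrm{Im}\,t|\le1$, because on this strip the real parts of $w$ and $m$ are at least $2-\cosh1>0$. Its Fourier coefficients are therefore at most $Ce^{-|j|}$. Splitting the sum at $N=\frac12\sqrt{\log(1/\epsilon)}$,

$$|Eh(q_\tau)-Eh(q_T)|\le C\sum_je^{-|j|}|b_j|\le C\epsilon^{1/8}+Ce^{-N}.$$

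Since $\epsilon^{1/8}=e^{-N^2/2}\le Ce^{-N}$, this and Equation 21 give $|h(Y|S)-h(Y|T)|\le Ce^{-N}$, as required. □

### 8.5 Proof of Lemma 7

We use two known identities. Let $W$ be a random vector with all moments finite, and put $K_\gamma=\mathrm{Cov}(W\,|\,\sqrt\gamma\,W+Z)$. Then for $\gamma>0$, by [11] and [15] respectively,

$$\frac{d}{d\gamma}I(\sqrt\gamma\,W+Z;W)=\frac12E\,\mathrm{tr}K_\gamma,\qquad\frac{d^2}{d\gamma^2}I(\sqrt\gamma\,W+Z;W)=-\frac12E\,\mathrm{tr}K_\gamma^2. \tag{22}$$

Take $W=M^{-1/2}U$. Up to an invertible linear map, $T_\gamma$ is an observation of $W$ in Gaussian noise whose inverse covariance is $M+\gamma\,\mathrm{Id}$. Fix $\gamma_0>0$ with $\gamma_0\mathrm{Id}\prec M$. Inverse covariances of independent Gaussian observations add. So $T_\gamma$ can be realized as a sufficient statistic for $W$ of the pair

$$T^0=(M-\gamma_0\mathrm{Id})^{1/2}W+Z',\qquad\sqrt{\gamma_0+\gamma}\;W+Z .$$

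By the chain rule

$$J(\gamma)=I(T^0;W|Y)+I\big(\sqrt{\gamma_0+\gamma}\;W+Z;\,W\,\big|\,Y,T^0\big).$$

The first term does not depend on $\gamma$. To the second we apply Equation 22, for the conditional distribution of $W$ given $(Y,T^0)$. The two derivatives are bounded by $E[|W|^2|Y,T^0]$ and $E[|W|^4|Y,T^0]$, which are integrable since $W$ is Gaussian. We may therefore differentiate under the expectation. At $\gamma=0$ the conditional covariance is $\mathrm{Cov}(W|T,Y)=K$, which gives the lemma. □
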